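\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sn}{\widehat\Sigma_n}
\newcommand{\Cn}{\widehat C_n}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cp}{\stackrel{p}{\to}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
  {\LARGE A Short Proof of the Empirical Likelihood Theorem\\[4pt]
    for Nonsmooth Functionals}\\
  \vspace{.4cm}
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Empirical likelihood judges a parameter value by the cheapest reweighting of
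the data that produces it. Namkoong (2026) showed that for a possibly
nonsmooth function of a mean, this cost is asymptotically a squared
Mahalanobis distance to a level set, and deduced a limit law and a bootstrap
calibration. We give a shorter proof with no added hypotheses. After
whitening, the shift in the mean is an orthogonal projection of the change in
the weights. The squared distance therefore bounds the Euclidean cost of every
feasible reweighting, and nonnegativity of the weights has to be checked only
at a nearest point. No uniform approximation on balls and no localization of
the optimal weights is needed. One scalar inequality extends the argument to
general divergences, including Owen's likelihood, and one continuity lemma
gives the limit law and both bootstrap theorems.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Empirical likelihood (EL) tests a hypothesis by asking how far the weights on
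the observations must move from uniform before the hypothesis holds in the
reweighted sample. For a mean, or a smooth function of a mean, the cost of
this move has a $\chi^2$ limit~\cite{Owen90,Owen01}. When the function has a
kink at the true mean, the limit depends on the shape of the kink.

\paragraph{Motivating result}
The value $\max_j\theta_j$ of the best of several policies has such a kink
whenever two policies tie for first place. With this example in view,
Namkoong~\cite{Namkoong26a} proved a \emph{geometric reduction}: up to
$o_p(1)$, the Euclidean profile statistic is the squared Mahalanobis distance
from the sampling error to the rescaled level set of the target. If the level
sets converge, the statistic tends in law to the squared distance from a
Gaussian vector to their limit, and a bootstrap with an estimated limit set
reproduces this law. A revised version~\cite[Theorem~1]{Namkoong26b} states
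the limit law for general divergences and directionally differentiable
targets, jointly for equality and one-sided hypotheses.

\paragraph{Where do the existing proofs spend their effort?}
The proof in~\cite{Namkoong26a} first computes the cost of reaching each
candidate mean, uniformly over a ball, and then minimizes over the level set.
Since that set may be unbounded, the near-minimizers must be confined to a
deterministic ball, on an event that controls the sampling error and the
eigenvalues of the sample covariance. The limit law reuses this ball together
with a Lipschitz estimate. The multiplier bootstrap needs a new ball, a second
Lipschitz estimate, and conditional tightness. The revision, going by the
outline in its Section~3, also finds the local cost first and minimizes
afterwards.

\subsection{Contributions}

We reverse this order. We start from the distance $r$ to the constraint set
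and compare the cost of a reweighting directly with $r^2$. The lower bound
holds for all feasible weights, however far from uniform, so there is nothing
to localize. The upper bound uses only a nearest point of the set, or a nearly
nearest one. For the Euclidean divergence, the whole proof of the reduction
fits in Section~\ref{sec:reduction}. For other divergences, a tangent-line
inequality replaces Bessel's inequality. We never solve for a Lagrange
multiplier or estimate the optimal weights.

The passage to the limit is then made once, in Lemma~\ref{lem:moving}. Applied
to the sampling error, the lemma gives the limit law. Applied with the data
held fixed, it gives the ordinary and the corrected bootstrap.
Theorems~\ref{thm:reduction}--\ref{thm:boot} below contain all four theorems
of~\cite{Namkoong26a} and the main theorem of~\cite{Namkoong26b}. The only
outside results we use are textbook facts about convergence, listed at the
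start of the appendix.

\section{Related work}
\label{sec:related}

The theorems are Namkoong's, and each tool below has a precedent. What we add
is an arrangement of these tools in which the intermediate estimates are not
needed.

\paragraph{Classical empirical likelihood.}
Owen's proof~\cite{Owen90} bounds a Lagrange multiplier and expands the
equation that defines it. Peng and Schick~\cite[Lemma~5.2]{PengSc13} turn this
into deterministic inequalities for the logarithmic divergence at a single
hypothesized mean. Proposition~\ref{prop:finite} is in the same spirit, but
treats arbitrary constraint sets and general divergences. When negative
weights are allowed, Euclidean likelihood for a mean is well known to be a
quadratic form of Hotelling type~\cite{Owen01}.

\paragraph{Arguments in weight space.}
The least-squares weights in our upper bound are those used
in~\cite{Namkoong26a}, and our Euclidean lower bound is implicit in the
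localization step there. For a scalar mean, Duchi and
Namkoong~\cite[Section~2.1]{DuchiNa19} obtain an exact expansion by applying
Cauchy--Schwarz and checking that the extremal weights are nonnegative.
Section~\ref{sec:reduction} carries out that idea for a set in $\R^d$. Duchi,
Glynn and Namkoong~\cite{DuchiGlNa21} expand worst-case means over general
divergence balls by comparing the divergence with a Huber function. Our
inequality~\eqref{eq:tangent} is a tangent-line form of that comparison, and
summing it amounts to weak duality at one explicit dual point.

\paragraph{Inference under nonsmooth constraints.}
Gaussian distances to cones go back to Chernoff~\cite{Chernoff54}. They arise
in EL for inequality constraints~\cite{ElBarmi96} and for a maximum of
means~\cite{BermanZhZh26}. Lemma~\ref{lem:moving} is a standard device from
parametric likelihood theory~\cite[Lemma~7.13]{vanderVaart98}; see
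also~\cite[Chapter~4]{RockafellarWe98}. We include its proof. The crossing
condition, and its use to obtain convergence of level sets, come
from~\cite{Namkoong26b}. Estimating the local geometry separately from the
resampled noise is the method of Fang and Santos~\cite{FangSa19}.

\medskip
Section~\ref{sec:geometry} presents the reduction and the limit law, and
Section~\ref{sec:boot} the bootstrap. Proofs not given in the text are in
Appendix~\ref{sec:proofs}.

\section{Score profiles and the geometric reduction}
\label{sec:geometry}

Let $X_{n1},\dots,X_{nn}\in\R^d$ be a triangular array of scores. Let $\phi$
be a real function on an open set $\cU\subseteq\R^d$ containing $\theta_0$,
and put $\tau_0=\phi(\theta_0)$. Throughout,
\begin{equation}
  \label{eq:f}
  f:[0,\infty)\to\R\cup\{+\infty\}\ \text{is convex},\qquad f(1)=0,\qquad
  f(1+x)=x^2+o(x^2)\ \text{as }x\to0.
\end{equation}
This covers every convex $f$ with $f(1)=f'(1)=0$ and $f''(1)=2$. Examples are
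Owen's $f(t)=2(t-1-\log t)$ and the Euclidean divergence $f(t)=(t-1)^2$, which
we mark by the subscript $2$. With $\Delta_n$ the probability simplex and
$\inf\emptyset=\infty$, the cost of reaching a set $S\subseteq\R^d$ is
\[
  \cR_{n,f}(S)=\inf\Bigl\{\sum_{i=1}^n f(nq_i):\ q\in\Delta_n,\ v(q)\in S\Bigr\},
  \qquad
  v(q)=\sqrt n\Bigl(\sum_{i=1}^n q_iX_{ni}-\theta_0\Bigr).
\]
Let $L_t=\{v:\theta_0+tv\in\cU,\ \phi(\theta_0+tv)=\tau_0\}$, and define
$L_t^{\le}$ with ``$\le\tau_0$'' in place of ``$=\tau_0$''. Both sets contain
the origin. The equality and one-sided profile statistics are
\[
  R_{n,f}(\tau_0)=\cR_{n,f}(L_{1/\sqrt n}),\qquad
  R^{\le}_{n,f}(\tau_0)=\cR_{n,f}(L^{\le}_{1/\sqrt n}).
\]
We write $\norm{\cdot}$ and $\dist$ for the Euclidean norm and distance. For
$A\succ0$, set $\norm{u}_A^2=u^\top A^{-1}u$ and
$d_A(z,S)=\inf_{v\in S}\norm{z-v}_A$.

\subsection{Score regularity}

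Let $\bar X_n$ be the mean of the scores, and put
\[
  U_i=X_{ni}-\bar X_n,\qquad
  \Sn=\frac1n\sum_{i=1}^nU_iU_i^\top,\qquad
  Z_n=\sqrt n(\bar X_n-\theta_0).
\]
Our hypothesis on the scores is that of~\cite{Namkoong26a,Namkoong26b}.

\begin{assumption}[Score regularity]
  \label{ass:score}
  For some $\Sigma\succ0$, we have $Z_n\Rightarrow Z\sim N(0,\Sigma)$,
  $\Sn\cp\Sigma$, and $n^{-1/2}\max_i\norm{U_i}\cp0$.
\end{assumption}

The event that $\Sn$ is singular has vanishing probability, and on it we use
the identity matrix in all Mahalanobis norms. Assumption~\ref{ass:score} gives
\begin{equation}
  \label{eq:small}
  \norm{Z_n}_{\Sn}=O_p(1),\qquad
  \delta_n:=n^{-1/2}\max_i\norm{U_i}_{\Sn}=o_p(1).
\end{equation}
Since $\phi$ and $S$ are arbitrary, statements about the profiles are read in
outer probability if measurability fails.

\subsection{Geometric reduction}
\label{sec:reduction}

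\begin{theorem}[Geometric reduction]
  \label{thm:reduction}
  Let Assumption~\ref{ass:score} hold.
  \begin{enumerate}[label=(\roman*),leftmargin=2em]
  \item With probability tending to one, $\cR_{n,2}(S)=d^2_{\Sn}(Z_n,S)$ for
    all sets $S\ni0$ simultaneously.
  \item For every $f$ satisfying~\eqref{eq:f},
    $\ \sup_{S\ni0}\bigl|\cR_{n,f}(S)-d^2_{\Sn}(Z_n,S)\bigr|\cp0$.
  \end{enumerate}
  In particular, $R_{n,f}(\tau_0)=d^2_{\Sn}(Z_n,L_{1/\sqrt n})+o_p(1)$ for
  every $\phi$.
\end{theorem}

Part~(i) already contains the geometric reduction of~\cite{Namkoong26a}, and
we prove it here. Part~(ii) is proved in Appendix~\ref{proof:reduction}.

\begin{proof}[Proof of (i)]
Suppose $\Sn\succ0$, and let $V$ be the $n\times d$ matrix with rows
$n^{-1/2}U_i^\top\Sn^{-1/2}$. The definitions of $\Sn$, $U_i$ and $\delta_n$
give
\begin{equation}
  \label{eq:V}
  V^\top V=I_d,\qquad V^\top\one=0,\qquad
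  \norm{Vu}_\infty\le\delta_n\norm{u}\quad(u\in\R^d).
\end{equation}
For $q\in\Delta_n$, put $a=nq-\one$. Then
$v(q)-Z_n=n^{-1/2}\sum_ia_iU_i=\Sn^{1/2}V^\top a$. So, with
$T=\Sn^{-1/2}(S-Z_n)$,
\begin{equation}
  \label{eq:program}
  \begin{aligned}
    \cR_{n,f}(S)&=\inf\Bigl\{\sum_if(1+a_i):\
      a\ge-\one,\ \one^\top a=0,\ V^\top a\in T\Bigr\},\\
    r&:=d_{\Sn}(Z_n,S)=\inf_{u\in T}\norm{u}.
  \end{aligned}
\end{equation}
The Euclidean cost is $\norm{a}^2$. Because $V$ has orthonormal columns, every
feasible $a$ satisfies
\[
  \norm{a}\ge\norm{V^\top a}\ge r.
\]
Conversely, if $u\in T$ and $\delta_n\norm{u}\le1$, then $a=Vu$ is feasible
by~\eqref{eq:V} and costs $\norm{u}^2$. Letting $\norm{u}\to r$ shows that
$\cR_{n,2}(S)=r^2$ whenever $\delta_nr<1$. Finally, for every $S\ni0$ we have
$\delta_nr\le\delta_n\norm{Z_n}_{\Sn}$, which is $o_p(1)$
by~\eqref{eq:small}.
\end{proof}

\subsection{From level sets to limit laws}

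Let $B_M$ be the closed Euclidean ball of radius $M$ about the origin. Let
$d_H$ be Hausdorff distance, which is infinite between an empty and a nonempty
set. Condition~(H) below is the hypothesis of~\cite{Namkoong26a}, and
condition~(D) is that of~\cite{Namkoong26b}.

\begin{assumption}[Local geometry]
  \label{ass:level}
  One of the following holds.
  \begin{enumerate}[leftmargin=2.5em]
  \item[(H)] For some closed set $C$ and every $M<\infty$,
    $d_H(L_t\cap B_M,C\cap B_M)\to0$ as $t\downarrow0$.
  \item[(D)] The map $\phi$ is continuous on $\cU$, and there is a map
    $\phi':\R^d\to\R$ such that
    $\{\phi(\theta_0+t_kv_k)-\tau_0\}/t_k\to\phi'(v)$ whenever
    $t_k\downarrow0$ and $v_k\to v$. Moreover, $\phi'$ takes both positive and
    negative values in every neighborhood of each of its zeros. In this case
    put $C=\{\phi'=0\}$ and $C^{\le}=\{\phi'\le0\}$.
  \end{enumerate}
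\end{assumption}

\begin{theorem}[Distance-to-set limit]
  \label{thm:limit}
  Under Assumptions~\ref{ass:score} and~\ref{ass:level}, for every $f$
  satisfying~\eqref{eq:f},
  \[
    R_{n,f}(\tau_0)=d^2_{\Sn}(Z_n,C)+o_p(1)\ \Rightarrow\ d^2_\Sigma(Z,C).
  \]
  Under (D), the pair $\bigl(R_{n,f}(\tau_0),R^{\le}_{n,f}(\tau_0)\bigr)$
  converges in law to $\bigl(d^2_\Sigma(Z,C),d^2_\Sigma(Z,C^{\le})\bigr)$.
\end{theorem}

The proof, in Appendix~\ref{proof:limit}, uses either condition only to show
that the level sets converge in the sense of Painlev\'e and Kuratowski. We
write $S_n\to C$ when
\begin{enumerate}[leftmargin=3.5em]
\item[(K1)] $\dist(v,S_n)\to0$ for each $v\in C$, and
\item[(K2)] if $v_n\in S_n$ and $v_n\to v$ along a subsequence, then $v\in C$.
\end{enumerate}
Such a $C$ is closed: (K1) extends to its closure, and then (K2) applies. The
next lemma, proved in Appendix~\ref{proof:moving}, turns convergence of sets
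into convergence of distances.

\begin{lemma}[Distance to a moving set]
  \label{lem:moving}
  Let $S_n\to C\ne\emptyset$ be deterministic sets, let $W_n\Rightarrow Z$,
  and let $A_n\cp\Sigma$, where $A_n$ and $\Sigma$ are positive definite. Then
  \[
    d^2_{A_n}(W_n,S_n)=d^2_\Sigma(W_n,C)+o_p(1)\ \Rightarrow\ d^2_\Sigma(Z,C).
  \]
\end{lemma}

\section{Bootstrap for smooth and nonsmooth functionals}
\label{sec:boot}

The limit in Theorem~\ref{thm:limit} involves the unknown $C$ and $\Sigma$. To
estimate it, take a resampled vector $W_n$ and a random closed set $\Cn$
computed from the data. Write $\mathcal L$ for a law and $\mathcal L^*$ for a
conditional law given the data. Let $d_{\mathrm{BL}}$ be the bounded Lipschitz
metric, which metrizes weak convergence. Both bootstrap theorems
of~\cite{Namkoong26a} assume the following.

\begin{assumption}[Resampling and set estimation]
  \label{ass:boot}
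  We have $d_{\mathrm{BL}}(\mathcal L^*(W_n),\mathcal L(Z))\cp0$, and
  $d_H(\Cn\cap B_M,C\cap B_M)\cp0$ for every $M<\infty$.
\end{assumption}

\begin{theorem}[Bootstrap consistency]
  \label{thm:boot}
  Under Assumptions~\ref{ass:score}, \ref{ass:level} and~\ref{ass:boot}, the
  statistic $T_n=d^2_{\Sn}(W_n,\Cn)$ satisfies
  \[
    d_{\mathrm{BL}}\bigl(\mathcal L^*(T_n),\,\mathcal L(d^2_\Sigma(Z,C))\bigr)\cp0.
  \]
  When $d^2_\Sigma(Z,C)$ has a continuous distribution function, the
  Kolmogorov distance between these laws also tends to zero in probability.
\end{theorem}

The proof is in Appendix~\ref{proof:boot}. The two calibrations
of~\cite{Namkoong26a} are special cases.

\paragraph{Ordinary score bootstrap}
Suppose $C=\{v:a_0^\top v=0\}$ with $a_0\ne0$. Then
$d_A^2(z,C)=(a_0^\top z)^2/(a_0^\top Aa_0)$, so the limit in
Theorems~\ref{thm:limit} and~\ref{thm:boot} is $\chi^2_1$. Take
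$W_n=\sqrt n(\bar X_n^*-\bar X_n)$, where $\bar X_n^*$ is the mean of an Efron
resample, and let $\Cn$ be an estimated hyperplane. By Slutsky's lemma, the
conclusion passes to any resampled profile that differs from $T_n$ by a
conditionally negligible term.

\paragraph{Corrected multiplier bootstrap}
Suppose $C$ is the zero set of the directional derivative. Take
$W_n=n^{-1/2}\sum_i\xi_iU_i$, with i.i.d.\ standardized multipliers $\xi_i$
independent of the data, and let $\Cn$ be an estimate of this cone. The proof
does not require $\Cn$ itself to be a cone or to contain the origin.

\section{Discussion and conclusion}

The geometric reduction rests on the three properties in~\eqref{eq:V}: the
whitened score matrix has orthonormal columns, these columns sum to zero, and
its rows are short. None of them involves the target, so its smoothness plays
no part until the level sets are sent to their limit.

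The argument is also quantitative. Owen's divergence satisfies
$|f(1+x)-x^2|\le\frac43|x|^3$ for $|x|\le\frac12$. Taking $\eta=2\delta_nr$
and $\varepsilon=\frac43\eta$ in Proposition~\ref{prop:finite} gives
\[
  |\cR_{n,f}(S)-r^2|\le\tfrac83\,\delta_nr^3
  \qquad\text{whenever }0<\delta_nr\le\tfrac14,
\]
where $r=d_{\Sn}(Z_n,S)$, for any set $S$ in any dimension. We have not
revisited the policy-specific propositions of~\cite{Namkoong26a}, or the
numerical set estimator and coverage statements added in~\cite{Namkoong26b}.

\appendix

\section{Proofs}
\label{sec:proofs}

Besides Slutsky's lemma, we use three standard facts.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Continuous mapping.} If $Y_n\Rightarrow Y$ and a measurable map
  $G$ is almost surely continuous at $Y$, then $G(Y_n)\Rightarrow G(Y)$.
\item \emph{Subsequence criterion.} Random variables tend to zero in
  probability if and only if every subsequence has a further subsequence that
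  tends to zero almost surely.
\item \emph{P\'olya's theorem.} Distribution functions that converge weakly to
  a continuous distribution function converge uniformly.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:reduction}(ii)}
\label{proof:reduction}

We repeat the proof of part~(i), allowing a relative error $\varepsilon$.

\begin{proposition}[Finite-sample comparison]
  \label{prop:finite}
  Let $\varepsilon\in[0,1)$ and $\eta\in(0,1]$ be such that
  $|f(1+x)-x^2|\le\varepsilon x^2$ for $|x|\le\eta$. Suppose $\Sn\succ0$ and
  $S\neq\emptyset$, and put $r=d_{\Sn}(Z_n,S)$. If $2\delta_nr\le\eta$, then
  \[
    (1-\varepsilon)r^2\le\cR_{n,f}(S)\le(1+\varepsilon)r^2.
  \]
\end{proposition}

\begin{proof}
We work with~\eqref{eq:program}. If $u\in T$ and $\delta_n\norm{u}\le\eta$,
then by~\eqref{eq:V} the vector $a=Vu$ is feasible and has entries in
$[-\eta,\eta]$. It therefore costs at most $(1+\varepsilon)\norm{u}^2$. Since
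$\delta_nr<\eta$, we may let $\norm{u}\to r$, which gives the upper bound.

For the lower bound, we use
\begin{equation}
  \label{eq:tangent}
  f(1+x)\ge(1-\varepsilon)(2xy-y^2)
  \qquad\text{for all }x\ge-1\text{ and }|y|\le\eta/2.
\end{equation}
For $|x|\le\eta$, this follows from $x^2\ge2xy-y^2$. For $|x|>\eta$, convexity
and $f(1)=0$ give
\[
  f(1+x)\ge\frac{|x|}{\eta}\,f\Bigl(1+\eta\frac{x}{|x|}\Bigr)
  \ge(1-\varepsilon)\eta|x|\ge(1-\varepsilon)\,2xy.
\]
Now let $a$ be feasible, so that $\norm{V^\top a}\ge r$. Choose a unit vector
$e$ with $e^\top V^\top a\ge r$, and put $b=rVe$. Then $a^\top b\ge r^2$,
$\norm{b}=r$, and $\norm{b}_\infty\le\delta_nr\le\eta/2$.
Summing~\eqref{eq:tangent} over the pairs $(x,y)=(a_i,b_i)$ yields
\[
  \sum_if(1+a_i)\ge(1-\varepsilon)\bigl(2a^\top b-\norm{b}^2\bigr)
  \ge(1-\varepsilon)r^2.\qedhere
\]
\end{proof}

Given $\varepsilon\in(0,1)$, condition~\eqref{eq:f} supplies a suitable
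$\eta$. By~\eqref{eq:small}, with probability tending to one we have
$\Sn\succ0$ and $2\delta_n\norm{Z_n}_{\Sn}\le\eta$. Every $S\ni0$ has
$r\le\norm{Z_n}_{\Sn}$, so on this event the supremum in part~(ii) is at most
$\varepsilon\norm{Z_n}^2_{\Sn}$. Since $\norm{Z_n}_{\Sn}=O_p(1)$ and
$\varepsilon$ is arbitrary, the supremum is $o_p(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:moving}}
\label{proof:moving}

By (K1), after discarding finitely many terms, every $S_n$ is nonempty. We
first show that for deterministic $z_n\to z$ and $A_n\to\Sigma$,
\begin{equation}
  \label{eq:cont}
  \rho_n:=d_{A_n}(z_n,S_n)\to d_\Sigma(z,C).
\end{equation}
By (K1), each $v\in C$ is a limit of points of $S_n$, so
$\limsup\rho_n\le d_\Sigma(z,C)<\infty$. Next pick $v_n\in S_n$ with
$\norm{z_n-v_n}_{A_n}\le\rho_n+1/n$. This sequence is bounded, so along some
subsequence $\rho_n$ tends to its lower limit and $v_n$ tends to a point $v$.
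By (K2), $v\in C$. Hence
$\liminf\rho_n\ge\norm{z-v}_\Sigma\ge d_\Sigma(z,C)$, which
proves~\eqref{eq:cont}.

For $z\in\R^d$ and $A\succ0$, define
\[
  G(z,A,1/n)=d_A^2(z,S_n)-d_\Sigma^2(z,C),\qquad G(z,A,0)=0.
\]
The map $G$ is measurable, because an infimum of continuous functions is upper
semicontinuous. Since~\eqref{eq:cont} applies to every subsequence of $(S_n)$
and $d_\Sigma(\cdot,C)$ is continuous, $G$ is continuous at each point
$(z,\Sigma,0)$. For the random $W_n$ and $A_n$ of the lemma, Slutsky's lemma
gives $(W_n,A_n,1/n)\Rightarrow(Z,\Sigma,0)$. Continuous mapping now gives
both $G(W_n,A_n,1/n)\cp0$ and
$d^2_\Sigma(W_n,C)\Rightarrow d^2_\Sigma(Z,C)$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}
\label{proof:limit}

\emph{Set convergence under (H).} For any sets $S_n$ and any closed $C$,
\begin{equation}
  \label{eq:haus}
  d_H(S_n\cap B_M,C\cap B_M)\to0\ \text{ for }M=1,2,\dots
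  \quad\Longrightarrow\quad S_n\to C.
\end{equation}
Indeed, each $v\in C$ lies in some $B_M$, which gives (K1). A convergent
sequence of points $v_n\in S_n$ also lies in some $B_M$, so
$\dist(v_n,C)\to0$, which gives (K2). Thus $L_{1/\sqrt n}\to C$.

\medskip\noindent
\emph{Set convergence under (D).} Put
$g_n(v)=\sqrt n\{\phi(\theta_0+v/\sqrt n)-\tau_0\}$, so that
$L_{1/\sqrt n}=\{g_n=0\}$ and $L^{\le}_{1/\sqrt n}=\{g_n\le0\}$. For both
sequences, (K2) follows from the definition of $\phi'$. If $\phi'(v)=0$, any
ball about $v$ contains points $v^\pm$ with $\phi'(v^-)<0<\phi'(v^+)$. For
large $n$, the function $g_n$ is continuous on this ball and
$g_n(v^-)<0<g_n(v^+)$, so it has a zero there. If $\phi'(v)<0$, then
$g_n(v)<0$ for large $n$. This proves (K1) for both sequences, so
$L_{1/\sqrt n}\to C$ and $L^{\le}_{1/\sqrt n}\to C^{\le}$.

\medskip\noindent
\emph{Conclusion.} In either case $0\in C$ by (K2).
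Theorem~\ref{thm:reduction} and Lemma~\ref{lem:moving} give
\[
  R_{n,f}(\tau_0)=d^2_{\Sn}(Z_n,L_{1/\sqrt n})+o_p(1)
  =d^2_\Sigma(Z_n,C)+o_p(1)\ \Rightarrow\ d^2_\Sigma(Z,C).
\]
The lemma with $S_n\equiv C$ shows that
$d^2_\Sigma(Z_n,C)=d^2_{\Sn}(Z_n,C)+o_p(1)$. Under (D), we likewise have
$R^{\le}_{n,f}(\tau_0)=d^2_\Sigma(Z_n,C^{\le})+o_p(1)$. Up to $o_p(1)$, the
two statistics are then fixed continuous functions of the same vector $Z_n$,
so they converge jointly. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}
\label{proof:boot}

We may place the data for all $n$ on one probability space. Take any
subsequence. By the subsequence criterion and a diagonal argument, it has a
further subsequence along which, almost surely,
\[
  \Sn\to\Sigma,\qquad
  \mathcal L^*(W_n)\to\mathcal L(Z)\ \text{weakly},\qquad
  d_H(\Cn\cap B_M,C\cap B_M)\to0\quad(M=1,2,\dots).
\]
Fix a realization of the data for which these limits hold. The matrices $\Sn$
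and the sets $\Cn$ are now deterministic, and $\Cn\to C$ by~\eqref{eq:haus}.
Lemma~\ref{lem:moving}, applied to vectors with laws $\mathcal L^*(W_n)$,
shows that $\mathcal L^*(T_n)$ converges weakly to
$\mathcal L(d^2_\Sigma(Z,C))$. So the bounded Lipschitz distance between these
laws tends to zero almost surely along the further subsequence. By P\'olya's
theorem, so does the Kolmogorov distance when the limiting distribution
function is continuous. The subsequence criterion gives both claims. \qed

\end{document}
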